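# A Short Convergence Proof for Projection Methods with Alternating Inertial Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shehu and Iyiola proved that the projection and contraction method with alternated inertia converges weakly to a solution of a solvable variational inequality in a Hilbert space, when the operator is pseudo-monotone, Lipschitz continuous and sequentially weakly continuous. We give a short, self-contained proof that covers their whole parameter range and treats their fixed and adaptive step-sizes together. It consists of one Fejér inequality for the extrapolated points and one lemma on weak cluster points. The lemma replaces the customary perturbation argument by a comparison with a single point of the feasible set. As a result, pseudo-monotonicity and weak continuity are needed only on that set. We also shorten the proof of their linear rate for the alternated inertial projection method with a strongly pseudo-monotone Lipschitz operator.

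**Keywords:** alternated inertia; projection and contraction method; variational inequality; pseudo-monotone operator; Fejér monotonicity.

**MSC classification:** 47H05, 47J20, 47J25, 65K15.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $A:H\to H$ is $L$-Lipschitz continuous. The variational inequality VI$(A,C)$ asks for $x\in C$ with

$$\langle Ax,z-x\rangle\ge 0\quad\forall z\in C. \tag{1}$$

Its solution set is written $S$.

For monotone $A$, Korpelevich's extragradient method [8] solves (1) at the cost of two projections onto $C$ in each iteration. The projection and contraction method of He [4] (see also Solodov and Tseng [14]) needs only one:

$$\begin{cases} y_n=P_C(x_n-\lambda Ax_n),\\ d_n=x_n-y_n-\lambda(Ax_n-Ay_n),\\ x_{n+1}=x_n-\gamma\,\dfrac{\langle x_n-y_n,d_n\rangle}{\|d_n\|^2}\,d_n.\end{cases} \tag{2}$$

Mu and Peng [10], working with the proximal point method, suggested extrapolating at every second iteration. The basic step is then taken from

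$$w_n=\begin{cases}x_n,& n\text{ even},\\ x_n+\alpha_n(x_n-x_{n-1}),& n\text{ odd}.\end{cases} \tag{3}$$

Shehu and Iyiola [13] combined (2) with (3). Their main result is weak convergence to a point of $S$, provided that $S\neq\emptyset$, that $A$ is pseudo-monotone and sequentially weakly continuous on $H$, and that $\gamma\in(0,2)$ and $0\le\alpha_n\le\alpha<(2-\gamma)/\gamma$. The step-size is either a constant $\lambda\in(0,1/L)$ [13, Theorem 4.4] or is chosen adaptively [13, Theorem 4.6]. This note gives a simpler proof of that result.

### 1.1 Contributions and Related Work

The proof in [13] has three stages. The first chains estimates over two iterations to show that $\{x_{2n}\}$ is Fejér monotone. The second shows that the residual tends to zero, separately for each step-size rule. The third shows that weak cluster points are solutions.

A shortcut for the first stage is already available. Iutzeler and Hendrickx [5, Section 3.3] observed, for the gradient iteration, that alternated inertia is equivalent to alternated relaxation. We apply their observation to (2). The resulting Fejér inequality is the classical one for a relaxed projection onto a separating half-space; see [4] and [2, Section 4.2].

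That observation does not help with the third stage, where the difficulty of infinite dimensions lies: one cannot pass to the limit in $\langle Ay_n,y_n\rangle$ when both factors converge only weakly. Here [13] follows Vuong [15], as do Boţ, Csetnek and Vuong [1, proof of Theorem 2.1]. That argument chooses tolerances $\epsilon_k\downarrow0$ and a further subsequence, and perturbs the test point by vectors of the form $\epsilon_kAy_{n_k}/\|Ay_{n_k}\|^2$. It then distinguishes whether $A$ vanishes at the cluster point, controls the perturbations by weak lower semicontinuity of the norm, and ends with Minty's lemma. The perturbed points may leave $C$, so pseudo-monotonicity is assumed on $H$. A case distinction and a hypothesis on all of $H$ also appear in the recent quasimonotone version [12, Lemma 4.3].

The contributions of this note are as follows.

- Lemma 4.2 settles the third stage using one fixed auxiliary point of $C$, and needs none of the steps just listed. This is the main simplification. Choosing a point on a segment is the familiar device from the proof of Minty's lemma [9, 3]. We apply it directly to the approximating sequence, and we are not aware of an earlier use of it in this form.

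- The second stage becomes one application of Pythagoras' theorem, valid for both step-size rules.

- The resulting Theorem 4.3 contains Theorems 4.4 and 4.6 of [13], with pseudo-monotonicity and weak continuity assumed only on $C$. Its proof uses only elementary facts about Hilbert spaces.

Section 2 collects those facts and Section 3 states the methods. Weak convergence is proved in Section 4 and the linear rate in Section 5. Section 6 concludes.

## 2 Preliminaries

**Definition 2.1.** *The mapping $A$ is*

(a) pseudo-monotone on $C$ *if, for $x,y\in C$, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;*

(b) $\delta$-strongly pseudo-monotone on $C$, *where $\delta>0$, if, for $x,y\in C$, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge\delta\|y-x\|^2$;*

(c) sequentially weakly continuous on $C$ *if $Av_k\rightharpoonup Ap$ whenever $v_k\in C$ and $v_k\rightharpoonup p$.*

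**Definition 2.2.** *A sequence $\{v_n\}$ is* Fejér monotone *with respect to $S$ if $\|v_n-x^*\|$ is nonincreasing for every $x^*\in S$.*

Recall that $C$ is weakly closed, that bounded sequences have weakly convergent subsequences, and that the metric projection satisfies

$$\langle x-P_Cx,\;P_Cx-z\rangle\ge0\quad\forall x\in H,\ z\in C. \tag{4}$$

**Lemma 2.3** (Opial [11]). *Let $S\ne\emptyset$. If $\|v_n-x^*\|$ converges for every $x^*\in S$, and all weak sequential cluster points of $\{v_n\}$ lie in $S$, then $\{v_n\}$ converges weakly to a point of $S$.*

*Proof.* The sequence is bounded, so it suffices to show that any two such cluster points $p,p'$ coincide. The quantity $2\langle v_n,p-p'\rangle=\|v_n-p'\|^2-\|v_n-p\|^2+\|p\|^2-\|p'\|^2$ converges. Hence $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. □

## 3 The Methods

The following two assumptions are in force in Sections 3 and 4.

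**Assumption 3.1.** The mapping $A$ is $L$-Lipschitz continuous on $H$, and is pseudo-monotone and sequentially weakly continuous on $C$. The set $S$ is nonempty.

**Assumption 3.2.** $\gamma\in(0,2)$ and $0\le\alpha_n\le\alpha<\frac{2-\gamma}{\gamma}$. The last inequality says that $(1+\alpha)\gamma<2$.

The two algorithms below are those of [13].

**Algorithm 1** (fixed step-size). Take $x_0,x_1\in H$ and $\lambda_n\equiv\lambda\in(0,1/L)$. For $n\ge1$, define $w_n$ by (3) and put

$$y_n=P_C(w_n-\lambda_nAw_n),\qquad d_n=w_n-y_n-\lambda_n(Aw_n-Ay_n), \tag{5}$$

$$x_{n+1}=w_n-\gamma\eta_nd_n,\qquad \eta_n=\begin{cases}\langle w_n-y_n,d_n\rangle/\|d_n\|^2,& d_n\ne0,\\ 0,& d_n=0.\end{cases} \tag{6}$$

**Algorithm 2** (adaptive step-size). Take $x_0,x_1\in H$, $\lambda_1>0$ and $\mu\in(0,1)$. Iterate (3), (5) and (6) with

$$\lambda_{n+1}=\begin{cases}\min\Big\{\dfrac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\ \lambda_n\Big\},& Aw_n\ne Ay_n,\\ \lambda_n,& Aw_n=Ay_n.\end{cases} \tag{7}$$

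In [13] the iteration halts if $w_n=y_n$ or $Ay_n=0$, in which case $y_n\in S$. Our proof does not use this test, so we let the iteration run indefinitely. We abbreviate

$$r_n:=w_n-y_n,\qquad s_n:=\eta_nd_n.$$

**Remark 3.3.** We need only two properties of the step-sizes: $\inf_n\lambda_n>0$, and there are $\theta\in(0,1)$ and $N\ge1$ such that

$$\|r_n-d_n\|=\lambda_n\|Aw_n-Ay_n\|\le\theta\|r_n\|\quad\forall n\ge N. \tag{8}$$

For Algorithm 1, take $\theta=\lambda L$ and $N=1$. In Algorithm 2, $\{\lambda_n\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/L\}$, so $\lambda_n/\lambda_{n+1}\to1$. By (7), $\lambda_n\|Aw_n-Ay_n\|\le\mu(\lambda_n/\lambda_{n+1})\|r_n\|$. Thus any $\theta\in(\mu,1)$ works with $N$ large enough.

## 4 Convergence Analysis

Since $w_n-\lambda_nAw_n-y_n=d_n-\lambda_nAy_n$, property (4) reads

$$\lambda_n\langle Ay_n,y_n-z\rangle\le\langle d_n,y_n-z\rangle\quad\forall z\in C. \tag{9}$$

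We follow the points $w_n$ instead of $x_n$.

**Lemma 4.1.** *For either algorithm, put $c:=\gamma\,(2-(1+\alpha)\gamma)(1-\theta^2)>0$. Then*

$$\|w_{n+1}-x^*\|^2\le\|w_n-x^*\|^2-c\|r_n\|^2\quad\forall x^*\in S,\ n\ge N.$$

*Proof.* For odd $n$ we have $w_{n+1}=x_{n+1}$, and for even $n$ we have $w_{n+1}=x_{n+1}+\alpha_{n+1}(x_{n+1}-w_n)$. By (6), therefore,

$$w_{n+1}=w_n-\gamma_ns_n,\qquad \gamma_n:=\begin{cases}\gamma,& n\text{ odd},\\ (1+\alpha_{n+1})\gamma,& n\text{ even}.\end{cases}$$

The vector $s_n$ is the orthogonal projection of $r_n$ onto $\mathbb Rd_n$, even when $d_n=0$. In particular, it is at least as close to $r_n$ as $d_n$ is. Pythagoras' theorem and (8) give

$$\langle s_n,r_n\rangle=\|s_n\|^2=\|r_n\|^2-\|r_n-s_n\|^2\ge(1-\theta^2)\|r_n\|^2. \tag{10}$$

Also $\eta_n\ge0$, because $\langle r_n,d_n\rangle\ge(1-\theta)\|r_n\|^2$ by (8).

As $x^*\in S$ and $y_n\in C$, pseudo-monotonicity makes the left side of (9) nonnegative at $z=x^*$. Multiplying by $\eta_n$ gives $\langle s_n,y_n-x^*\rangle\ge0$, that is, $\langle s_n,w_n-x^*\rangle\ge\langle s_n,r_n\rangle=\|s_n\|^2$. Expanding $\|w_n-x^*-\gamma_ns_n\|^2$, we obtain

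$$\|w_{n+1}-x^*\|^2\le\|w_n-x^*\|^2-\gamma_n(2-\gamma_n)\|s_n\|^2. \tag{11}$$

Now use (10) and $\gamma\le\gamma_n\le(1+\alpha)\gamma<2$. □

The next lemma does not refer to the algorithms.

**Lemma 4.2.** *Let $v_k\in C$ and $v_k\rightharpoonup p$. If $\limsup_{k\to\infty}\langle Av_k,v_k-z\rangle\le0$ for every $z\in C$, then $p\in S$.*

*Proof.* We have $p\in C$. Suppose that $\langle Ap,p-z\rangle>0$ for some $z\in C$. By continuity, we can fix $t\in(0,1)$ so small that $u:=p+t(z-p)\in C$ satisfies $\langle Au,p-z\rangle>0$. Then

$$\langle Au,v_k-u\rangle\to t\langle Au,p-z\rangle>0,$$

so pseudo-monotonicity gives $\langle Av_k,v_k-u\rangle\ge0$ for all large $k$. For these $k$, and since $Av_k\rightharpoonup Ap$,

$$\langle Av_k,v_k-z\rangle\ge\langle Av_k,u-z\rangle\to(1-t)\langle Ap,p-z\rangle>0.$$

This contradicts the hypothesis. □

**Theorem 4.3.** *Under Assumptions 3.1 and 3.2, the sequence $\{x_n\}$ produced by Algorithm 1 or Algorithm 2 converges weakly to a point of $S$.*

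*Proof.* By Lemma 4.1, $\|w_n-x^*\|$ converges for every $x^*\in S$, and $r_n\to0$. Hence $\{w_n\}$ and $\{y_n\}$ are bounded and have the same weak sequential cluster points, and $d_n\to0$ by (8). As $\inf_n\lambda_n>0$, inequality (9) gives $\limsup_n\langle Ay_n,y_n-z\rangle\le0$ for every $z\in C$. Lemma 4.2 places all these cluster points in $S$, so $w_n\rightharpoonup p\in S$ by Lemma 2.3. Finally, $\|x_{n+1}-w_n\|=\gamma\|s_n\|\le\gamma\|r_n\|\to0$, whence $x_n\rightharpoonup p$. □

**Remark 4.4.**

(a) For Algorithm 1, Lemma 4.1 shows that the whole sequence $\{w_n\}$ is Fejér monotone with respect to $S$. Since $w_{2n}=x_{2n}$, this includes the Fejér monotonicity of $\{x_{2n}\}_{n\ge1}$ in [13, Lemma 4.1]. For Algorithm 2 we assert monotonicity only from the index $N$ on, where $\eta_n\ge0$ is guaranteed. This suffices for the full statement of [13, Theorem 4.6].

(b) Theorem 4.3 remains true at the endpoint $\alpha=(2-\gamma)/\gamma$, in analogy with [5, Lemma 6] for averaged operators. In that case $\gamma_n\le2$, so (10) and (11) still show that $\|w_n-x^*\|$ converges and that $r_n\to0$ along odd $n$. The proof above, restricted to odd indices, gives $w_{2n+1}\rightharpoonup p\in S$ and $x_{2n+2}\rightharpoonup p$. By (3), $x_{2n+1}$ is a convex combination of $x_{2n}$ and $w_{2n+1}$, so $x_{2n+1}\rightharpoonup p$ as well.

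## 5 Linear Convergence

For completeness we also treat the second result of [13]. In this section $A$ is $L$-Lipschitz continuous on $H$ and $\delta$-strongly pseudo-monotone on $C$. A continuous, strongly pseudo-monotone variational inequality on a nonempty closed convex subset of $H$ has exactly one solution [7], which we call $x^*$.

**Algorithm 3** ([13]). Take $x_0,x_1\in H$ and $0<\lambda<2\delta/L^2$. Put $q:=(1+2\lambda\delta-\lambda^2L^2)^{-1/2}<1$ and choose $0\le\alpha\le\frac{1-q}{1+q}$. For $n\ge1$, define $w_n$ by (3) with $\alpha_n\equiv\alpha$, and put $x_{n+1}=P_C(w_n-\lambda Aw_n)$.

**Theorem 5.1** ([13, Theorem 5.1]). *Under the hypotheses of this section, the iterates of Algorithm 3 satisfy*

$$\|x_n-x^*\|\le q^{\lfloor n/2\rfloor-1}\|x_2-x^*\|\quad\forall n\ge2.$$

*Proof.* We first derive the one-step estimate of Khanh and Vuong [6], which [13] also uses. Put $r=w_n-x_{n+1}$ and $e=x_{n+1}-x^*$. Strong pseudo-monotonicity gives $\langle Ax_{n+1},e\rangle\ge\delta\|e\|^2$. By (4) and Lipschitz continuity,

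$$\langle r,e\rangle\ge\lambda\langle Aw_n,e\rangle\ge\lambda\delta\|e\|^2-\lambda L\|r\|\|e\|.$$

Therefore

$$\|w_n-x^*\|^2=\|r+e\|^2\ge(\|r\|-\lambda L\|e\|)^2+q^{-2}\|e\|^2,$$

and so $\|x_{n+1}-x^*\|\le q\|w_n-x^*\|$.

For $n\ge1$ this gives $\|x_{2n+1}-x^*\|\le q\|x_{2n}-x^*\|$. The inertial step now needs only the triangle inequality:

$$\|w_{2n+1}-x^*\|\le\big((1+\alpha)q+\alpha\big)\|x_{2n}-x^*\|\le\|x_{2n}-x^*\|.$$

Hence $\|x_{2n+2}-x^*\|\le q\|x_{2n}-x^*\|$ too, and induction completes the proof. □

## 6 Final Remarks

Seen along the extrapolated points, the method of Shehu and Iyiola is He's method with a varying relaxation parameter, and their bound on the inertial factor keeps that parameter below $2$. Weak continuity of $A$ is used only once, in the last display of the proof of Lemma 4.2. Since that lemma does not depend on the algorithm, it can also replace the perturbation argument in the analyses of the extragradient method [15] and the forward-backward-forward method [1].

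## References

[1] R. I. Boţ, E. R. Csetnek and P. T. Vuong; The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces, arXiv:1808.08084.

[2] P. L. Combettes; The geometry of monotone operator splitting methods, arXiv:2310.08443.

[3] R. W. Cottle and J. C. Yao; Pseudo-monotone complementarity problems in Hilbert space, *J. Optim. Theory Appl.* **75** (1992), 281–295.

[4] B. S. He; A class of projection and contraction methods for monotone variational inequalities, *Appl. Math. Optim.* **35** (1997), 69–76.

[5] F. Iutzeler and J. M. Hendrickx; A generic online acceleration scheme for optimization algorithms via relaxation and inertia, *Optim. Methods Softw.* **34** (2019), 383–405. Numbering as in arXiv:1603.05398.

[6] P. D. Khanh and P. T. Vuong; Modified projection method for strongly pseudomonotone variational inequalities, *J. Global Optim.* **58** (2014), 341–350.

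[7] D. S. Kim, P. T. Vuong and P. D. Khanh; Qualitative properties of strongly pseudomonotone variational inequalities, *Optim. Lett.* **10** (2016), 1669–1679.

[8] G. M. Korpelevich; The extragradient method for finding saddle points and other problems, *Ekonomika i Mat. Metody* **12** (1976), 747–756.

[9] G. J. Minty; Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* **29** (1962), 341–346.

[10] Z. Mu and Y. Peng; A note on the inertial proximal point method, *Stat. Optim. Inf. Comput.* **3** (2015), 241–248.

[11] Z. Opial; Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.* **73** (1967), 591–597.

[12] J.-W. Peng, J.-J. Luo and A. Adamu; A two-step inertial method with a new step-size rule for variational inequalities in Hilbert spaces, arXiv:2601.10370.

[13] Y. Shehu and O. S. Iyiola; Projection methods with alternating inertial steps for variational inequalities: weak and linear convergence, *Appl. Numer. Math.* **157** (2020), 315–337.

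[14] M. V. Solodov and P. Tseng; Modified projection-type methods for monotone variational inequalities, *SIAM J. Control Optim.* **34** (1996), 1814–1830.

[15] P. T. Vuong; On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities, *J. Optim. Theory Appl.* **176** (2018), 399–409.
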